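Claude

*Autonomous unpublished manuscript*

UDC 519.6

# A Short Proof of Sixth-Order Convergence for a Three-Step Newton-Type Method

Zhanlav, Chuluunbaatar and Ankhbayar proved by Taylor expansions that a three-step Newton-type method converges locally, with order at least five, to a simple root of a smooth function. We prove their theorem with one application of the mean value theorem. The proof needs only a first derivative that satisfies a Lipschitz condition at the root, and it gives order at least six. The order is exactly six if the second derivative at the root exists and is nonzero. The same inequality proves their theorem on a fourth-order method.

**Key words and phrases:** nonlinear equations, Newton-type method, frozen derivative, order of convergence, mean value theorem.

## 1. Introduction

Many high-order methods for a nonlinear equation

$$f(x)=0, \tag{1}$$

where $f: D\subseteq R\to R$ and $D$ is an open interval, are built from Newton steps, some of which reuse an earlier derivative. Starting from the double Newton iteration

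$$y_n=x_n-\frac{f(x_n)}{f'(x_n)},\quad x_{n+1}=y_n-\frac{f(y_n)}{f'(y_n)}, \tag{2}$$

Zhanlav, Chuluunbaatar and Ankhbayar [1] considered the three-step methods

$$y_n=x_n-\frac{f(x_n)}{f'(x_n)},\quad z_n=y_n-\frac{f(y_n)}{f'(x_n)},\quad x_{n+1}=y_n-\frac{f(y_n)+f(z_n)}{f'(x_n)} \tag{3}$$

and

$$y_n=x_n-\frac{f(x_n)}{f'(x_n)},\quad z_n=y_n-\frac{f(y_n)}{f'(y_n)},\quad x_{n+1}=y_n-\frac{f(y_n)+f(z_n)}{f'(y_n)}. \tag{4}$$

Let $x^*$ be a simple root of (1), and let $e_n=x_n-x^*$. The main theorem of [1] states that, for sufficiently smooth $f$ and $x_0$ close to $x^*$, method (4) has fifth-order convergence, in the sense that $e_{n+1}=O(e_n^5)$. Its proof expands the corrections in terms of the first four derivatives of $f$ and checks that the lower-order terms cancel. A second calculation of this kind gives order four for (3).

The shortest route to this theorem that we know from the literature combines two classical results. The map $x_n\mapsto y_n$ is Newton's method, which is quadratic. The map $y_n\mapsto x_{n+1}$ is the two-step method with frozen derivative, which is cubic; see Traub [2], Shamanskii [3], Ortega and Rheinboldt [4, Section 10.2], and Potra and Pták [5]. Order six is thus implicit in these works. In Kelley's treatment [6, Chapter 5], one first proves the quadratic estimate from an integral remainder, then estimates the effect of perturbing the derivative, and then deduces the error bounds for steps with a frozen derivative. Such steps are analyzed by formal power series in [7]. Local analyses of related methods under conditions on $f'$ alone appear in [8, 9].

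Our proof uses the operation

$$u\circ v=v-\frac{f(v)}{f'(u)}.$$

In suitable units, the error of $u\circ v$ is at most the product of the errors of $u$ and $v$, provided that $u$ is near the root and $v$ is at least as near. This is the classical error bound for the chord method [6, Chapter 5], and we claim no new principle. The simplification is to prove this bound first, in one line, and to use it for all three steps, a Newton step being the case $u=v$. No separate quadratic or cubic convergence theorem is then needed, and there is no Taylor expansion, integral remainder or perturbation argument. The same bound also shows that the iterates exist and converge.

## 2. Convergence Analysis

The only smoothness condition needed for convergence is

$$f'(x)-f'(x^*)=O(x-x^*)\quad\text{as } x\to x^*. \tag{5}$$

It holds whenever $f''(x^*)$ exists, and hence under the assumptions of [1]. We begin with method (4).

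**Theorem 1.** *Let $f$ be differentiable on an open interval $D$, and let $x^*\in D$ be a simple root at which (5) holds. Then there is $r>0$ such that, for $|e_0|<r$, method (4) is well defined, converges to $x^*$, and satisfies*

$$|e_{n+1}|\le r^{-5}|e_n|^6\le r^{-4}|e_n|^5,\quad n=0,1,\ldots$$

**Proof.** Put $\delta(x)=|x-x^*|/r$. By (5), we can take $r$ so small that every $x$ with $\delta(x)<1$ lies in $D$ and satisfies

$$\left|\frac{f'(x)}{f'(x^*)}-1\right|\le\frac{\delta(x)}{3}. \tag{6}$$

Let $\delta(v)\le\delta(u)<1$. By the mean value theorem, $f(v)=f'(\xi)(v-x^*)$ for some $\xi$ with $\delta(\xi)\le\delta(v)$. Hence (6) gives $f'(u)\ne0$ and

$$\delta(u\circ v)=\frac{|f'(u)-f'(\xi)|}{|f'(u)|}\,\delta(v)\le\frac{2\delta(u)/3}{2/3}\,\delta(v)=\delta(u)\,\delta(v). \tag{7}$$

Method (4) reads $y_n=x_n\circ x_n$, $z_n=y_n\circ y_n$, $x_{n+1}=y_n\circ z_n$. If $\delta(x_n)<1$, then (7) gives in turn

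$$\delta(y_n)\le\delta(x_n)^2<1,\qquad \delta(z_n)\le\delta(y_n)^2\le\delta(y_n),\qquad \delta(x_{n+1})\le\delta(y_n)^3\le\delta(x_n)^6.$$

By induction all iterates are defined, the stated bounds hold, and $\delta(x_n)\le\delta(x_0)^{6^n}\to0$. □

This completes the proof of the main theorem of [1]. The second theorem of that paper follows from the same inequality.

**Theorem 2.** *Under the assumptions of Theorem 1, with $r$ as in (6) and $|e_0|<r$, method (3) is well defined, converges to $x^*$, and satisfies $|e_{n+1}|\le r^{-3}|e_n|^4$.*

**Proof.** Method (3) reads $y_n=x_n\circ x_n$, $z_n=x_n\circ y_n$, $x_{n+1}=x_n\circ z_n$. If $\delta(x_n)<1$, then (7) gives in turn $\delta(y_n)\le\delta(x_n)^2$, $\delta(z_n)\le\delta(x_n)^3$ and $\delta(x_{n+1})\le\delta(x_n)^4$. Induction finishes the proof. □

In both theorems the exponent is the number of occurrences of $x$ in the iteration function. This function is $(x\circ x)\circ\big((x\circ x)\circ(x\circ x)\big)$ for (4) and $x\circ(x\circ(x\circ x))$ for (3). The next result, which is not needed above, shows that neither exponent can be raised in general.

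**Theorem 3.** *In the setting of Theorems 1 and 2, suppose that $f''(x^*)$ exists, and put $c=f''(x^*)/(2f'(x^*))$. Then, as $n\to\infty$,*

$$e_{n+1}=\big(2c^5+o(1)\big)e_n^6\ \text{ for method (4)},\qquad e_{n+1}=\big(4c^3+o(1)\big)e_n^4\ \text{ for method (3)}.$$

*In particular, the methods have orders exactly six and four if $f''(x^*)\ne0$.*

**Proof.** Translate the variable so that $x^*=0$. Then $f(v)=f'(0)\,v\,(1+cv+o(v))$ and $f'(u)=f'(0)(1+2cu+o(u))$. Therefore, uniformly for $|v|\le|u|$,

$$u\circ v=v\,\big(2cu-cv+o(u)\big)\quad\text{as } u\to0.$$

Thus $u\circ u=(c+o(1))u^2$, and $u\circ v=(2c+o(1))uv$ when $v=O(u^2)$. In both methods $y_n=(c+o(1))x_n^2$. For (4) we have

$$z_n=(c+o(1))y_n^2,\qquad x_{n+1}=(2c+o(1))y_nz_n,$$

and for (3) we have

$$z_n=(2c+o(1))x_ny_n,\qquad x_{n+1}=(2c+o(1))x_nz_n.$$

Substitution gives the two formulas. □

Since $4c^3=\frac12\big(f''(x^*)/f'(x^*)\big)^3$, the square in the error constant printed in the proof of [1, Theorem 2] should be a cube.

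**Remark 1.** Theorems 1 and 2 also hold for systems, with norms in place of absolute values. Let $f$ be a differentiable map from an open set $D\subseteq R^m$ to $R^m$, and let (5) hold at a root $x^*$ with nonsingular Jacobian. Put $u\circ v=v-f'(u)^{-1}f(v)$. Multiplying $f$ by $f'(x^*)^{-1}$ does not change this operation, so we may assume that $f'(x^*)=I$. Choose $r$ so that $\delta(x)<1$ implies $x\in D$ and $\|f'(x)-I\|\le\delta(x)/3$.

For $\delta(v)\le\delta(u)<1$, the Neumann series gives $\|f'(u)^{-1}\|\le3/2$. The map $t\mapsto u\circ t$ fixes $x^*$, and its derivative $f'(u)^{-1}(f'(u)-f'(t))$ has norm at most $\delta(u)$ on the segment from $x^*$ to $v$. The mean value inequality gives $\delta(u\circ v)\le\delta(u)\delta(v)$, and the rest of both proofs is unchanged.

## 3. Numerical Example and Efficiency Analysis

A method of order $p$ that uses $w$ values of $f$ and $f'$ per iteration has efficiency index $p^{1/w}$. With $p=5$, method (4) ranks below Newton's method in [1, Table 1]. With $p=6$ it ranks above Newton's method and above methods (2) and (3), as Table 1 shows.

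**Table 1.** Efficiency indices for a scalar equation

| Method | Newton | (2) | (3) | (4), as in [1] | (4), by Theorem 1 |
|---|---|---|---|---|---|
| $p$ | 2 | 4 | 4 | 5 | 6 |
| $w$ | 2 | 4 | 4 | 5 | 5 |
| $p^{1/w}$ | 1.414 | 1.414 | 1.414 | 1.380 | 1.431 |

For an example that can be checked by hand, take $f(x)=x+x^2$ and $x^*=0$. Here $c=1$, condition (6) holds with $r=1/6$, and $u\circ v=v(2u-v)/(1+2u)$. Method (4) becomes

$$y_n=\frac{x_n^2}{1+2x_n},\qquad x_{n+1}=\frac{y_n^3\,(2+3y_n)}{(1+2y_n)^3}.$$

The ratios in Table 2 approach the constants $4$ and $2$ of Theorem 3.

**Table 2.** Error after one iteration for $f(x)=x+x^2$

| $x_0$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ |
|---|---|---|---|
| $e_1/e_0^4$, method (3) | 2.204 | 3.750 | 3.974 |
| $e_1/e_0^6$, method (4) | 1.115 | 1.884 | 1.988 |

## 4. Conclusions

Both convergence theorems of [1] follow from the product inequality (7), which takes one application of the mean value theorem. Near a simple root at which $f'$ satisfies (5), this inequality gives existence of the iterates, convergence, and orders at least four for (3) and at least six for (4). For scalar equations these orders are exact when $f''(x^*)$ exists and is nonzero.
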